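\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Sharp geometric ergodicity of SGLD via reflection coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the range of step sizes and the worst-case small-step rate for the $W_1$ contraction of Stochastic Gradient Langevin Dynamics (SGLD) with a locally nonconvex potential. Suppose that the mean potential is $\kappa$-strongly convex outside a ball and that the stochastic gradient is $K$-Lipschitz in mean square. Then SGLD contracts at every temperature, with explicit dimension-free constants, as long as the largest step is below $2\kappa/K^2$. This threshold is exact, and above it there may be no invariant distribution. For polynomially small steps, the rate is within a factor arbitrarily close to one of the spectral gap of an explicit one-dimensional double well, and no rate above this gap is valid. This sharpens a theorem of Li, Liu and Wang, which needs exponentially small steps. We also treat non-gradient drifts, and stochastic drifts that are merely measurable.
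\end{abstract}

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD), due to Welling and Teh \cite{WT}, is a standard method for sampling from $\pi\propto e^{-\beta U}$ when the gradient of $U:\R^d\to\R$ is too costly to evaluate exactly. This paper asks how large its steps may be, and how fast it forgets its initial law, when $U$ is not convex.

We begin by recalling the algorithm. Let $\nabla U^\xi(x)$ be jointly measurable in $x$ and in a random batch $\xi$, with $\E_\xi\nabla U^\xi=\nabla U$. Given steps $\eta_k\in(0,h]$, put $T_k=\sum_{i<k}\eta_i$ and
\begin{equation}\label{eq:sgld}
X_{k+1}=X_k-\eta_k\nabla U^{\xi_k}(X_k)+\sqrt{2\eta_k/\beta}\;\zeta_k .
\end{equation}
The batches $\xi_k$ are copies of $\xi$, the $\zeta_k$ are standard Gaussian vectors, and all these variables and $X_0$ are independent.

For strongly convex potentials, contraction follows from synchronous coupling \cite{BDM}, and a mean-square condition on the stochastic gradient is enough \cite{LPW,PW}. Without convexity, the main tool is the reflection coupling of Lindvall and Rogers \cite{LR}. For diffusions it reduces the question to one dimension; see Chen and Wang \cite{CW} and Eberle \cite{E}, and \cite{AC} for a related analytic comparison. For Euler schemes with exact drift, Eberle and Majka \cite{EM} proved dimension-free $W_1$ contraction. Their step restriction depends on the temperature and on the radius of nonconvexity, and their exponent contains a large numerical factor. De Bortoli and Durmus \cite{DD} obtained dimension-free bounds for exact drifts in distances that have a total variation part. Contraction in $W_p$ with $p>1$, which we do not consider, is studied in \cite{LMM} for Euler schemes at high temperature and in \cite{Lu} for the diffusion at any temperature.

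Less is known in the presence of random batches. The estimates of Majka, Mijatovi\'c and Szpruch \cite{MMS} contain a remainder due to the gradient noise. Chak and Monmarch\'e \cite{CM} obtain a true contraction for a family of algorithms that includes \eqref{eq:sgld}, assuming that every $U^\xi$ is strongly convex outside a ball. The closest work is that of Li, Liu and Wang \cite{LLW}. They prove $W_1$ contraction when only the mean $U$ is strongly convex outside a ball and all the $\nabla U^\xi$ have a common Lipschitz constant. Their step size is exponentially small in the size of the nonconvex region. They leave the optimal rate open, conjecture that the rate is dimension-free, and regard a temperature-dependent step restriction as essential.

We give their theorem a sharp form. Let $\kappa$ be the convexity constant at infinity and $K$ the mean-square Lipschitz constant. Contraction holds, with dimension-free constants and at every temperature, if and only if $h<2\kappa/K^2$. Next, let $\lambda$ and $\Delta$ be the spectral gap and the barrier height of the double well with curvatures $-K$ and $\kappa$ defined in Section~\ref{sec:ass}. The best rate $c_*(h)$ valid for the whole class satisfies
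\begin{equation}\label{eq:twosided}
(1-36\varepsilon)\lambda\le c_*(h)\le\lambda
\qquad\text{whenever}\qquad
\varepsilon:=K\sqrt{h(1+\beta\Delta)/\kappa}\le\tfrac1{72}.
\end{equation}
The constant in front of the exponential grows only like $\sqrt\beta$ as $\beta\to\infty$. Finally, geometric ergodicity holds on the same range of steps if the gradient noise has bounded variance and no regularity at all.

Our coupling gives the two chains the same batch, applies the drift, and then reflects the Gaussian increments as in \cite{BDJ,EM}. The Gaussian step preserves concavity of the cost, so Jensen's inequality averages out the batch with no remainder. The work lies in the resulting scalar inequality, where two difficulties arise.

The first concerns large steps. At low temperature the drift moves the chain much farther in one step than the noise does, and a Taylor expansion of the cost is of no use. We take instead the Gaussian distribution function evaluated at the square root of an energy, for which a whole step can be estimated in closed form. Gaussian distribution functions were used with this coupling to bound meeting times in \cite{DM,DD}. Here they are built into a single time-independent cost.

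The second concerns the exact rate. Since $\lambda$ is exponentially small in $\beta$, any additive discretization error would force an exponentially small step. We show that the error can be charged to a small change of the \emph{drift}, which alters the rate only by a factor close to one.

Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves the contraction. General and irregular drifts are treated in Section~\ref{sec:general}. Appendix~\ref{app:missing} contains two deferred proofs, and Appendix~\ref{app:opt} contains the examples that show optimality.

\section{Assumptions and main results}\label{sec:main}

\subsection{Local nonconvexity assumption}\label{sec:ass}

\begin{assumption}\label{ass}
There are constants $0<\kappa\le K$ and $R>0$ such that the following hold for all $x,y\in\R^d$, with $r=|x-y|$.
\begin{enumerate}[(a)]
\item (local nonconvexity of the mean)
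\begin{equation}\label{eq:g}
-(x-y)\cdot(\nabla U(x)-\nabla U(y))\le r\,g(r),\qquad g(r):=(K+\kappa)(r\wedge R)-\kappa r .
\end{equation}
\item (Lipschitz in mean square) $\E_\xi|\nabla U^\xi(x)-\nabla U^\xi(y)|^2\le K^2r^2$, and $\E_\xi|\nabla U^\xi(0)|<\infty$.
\end{enumerate}
\end{assumption}

The next lemma, proved in Appendix~\ref{app:missing}, shows that this covers \cite[Assumption 2.1]{LLW}.

\begin{lemma}\label{lem:ass}
Suppose that $\nabla^2U(x)\succeq\kappa I_d$ for $|x|>R_0$, that every $\nabla U^\xi$ is $K$-Lipschitz, and that $\sup_\xi|\nabla U^\xi(0)|<\infty$. Then Assumption~\ref{ass} holds with $R=2R_0$.
\end{lemma}

The extremal potential will be the even function $V\in C^1(\R)$ with $V(0)=0$ and
\[
V''(x)=-K\quad(|x|<R/2),\qquad V''(x)=\kappa\quad(|x|>R/2).
\]
Equivalently, $V'(x)=-g(2x)/2$ for $x\ge0$. This is a double well with barrier height
\[
\Delta:=V(0)-\min V=\frac{K(K+\kappa)R^2}{8\kappa}.
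\]
Let $\lambda$ be the spectral gap of $\beta^{-1}\partial_x^2-V'\partial_x$ in $L^2(e^{-\beta V}dx)$. By Lemma~\ref{lem:eigen} below, $0<\lambda<\kappa$ and the classical Eyring--Kramers asymptotics hold:
\begin{equation}\label{eq:kramers}
\lambda=(1+o(1))\frac{\sqrt{K\kappa}}{\pi}\,e^{-\beta\Delta}\qquad(\beta\to\infty).
\end{equation}

\subsection{Geometric ergodicity of SGLD}

Let $\cP_1$ be the set of probability measures on $\R^d$ with finite first moment. For a cost $f$ write
$W_f(\mu,\nu)=\inf\E f(|X-Y|)$, where the infimum is over couplings of $\mu$ and $\nu$. Let $\cC$ be the class of Lipschitz, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$. For $0<h<2\kappa/K^2$ put
\[
\delta:=\frac{hK^2}{2},\qquad \kappa_h:=\kappa-\delta,\qquad K_h:=K+\delta,\qquad
\Delta_h:=\frac{K_h(K+\kappa)R^2}{8\kappa_h}.
\]

\begin{theorem}[Wasserstein contraction for SGLD]\label{thm:main}
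Suppose that Assumption~\ref{ass} holds, that $\beta>0$, and that $\eta_k\le h<2\kappa/K^2$ for all $k$. Let $\mu_k,\nu_k$ be the laws of \eqref{eq:sgld} at step $k$, started from $\mu_0,\nu_0\in\cP_1$. There is a strictly increasing $f\in\cC$, depending only on $K,\kappa,R,\beta,h$, such that for all $k\ge0$
\begin{align}
W_f(\mu_k,\nu_k)&\le e^{-cT_k}W_f(\mu_0,\nu_0),\label{eq:Wf}\\
W_1(\mu_k,\nu_k)&\le c_0\,e^{-cT_k}W_1(\mu_0,\nu_0).\label{eq:W1}
\end{align}
The constants may be chosen as follows, each choice with its own $f$.
\begin{enumerate}[(a)]
\item For every such $h$,
\[
c=\frac{\kappa_h\,e^{-\beta\Delta_h}}{2000\,(1+\beta\Delta_h)^2},\qquad
c_0=\frac{5K}{\kappa_h}\big(1+R\sqrt{\beta K}\big).
\]
\item If $\varepsilon=K\sqrt{h(1+\beta\Delta)/\kappa}\le1/72$, then
\[
c=(1-36\varepsilon)\lambda,\qquad
c_0=\frac{11K}{\kappa-\lambda}\big(1+R\sqrt{\beta K}\big).
\]
\end{enumerate}
\end{theorem}

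To state the converse, fix $K,\kappa,R,\beta$ and $h>0$. Call $c>0$ \emph{admissible} if there is $c_0<\infty$ such that \eqref{eq:W1} holds in all dimensions, for all stochastic gradients satisfying Assumption~\ref{ass}, all step sequences in $(0,h]$, and all $\mu_0,\nu_0\in\cP_1$. Let $c_*(h)$ be the supremum of the admissible rates, and $c_*(h)=0$ if there are none.

\begin{theorem}[Optimality]\label{thm:opt}
\leavevmode
\begin{enumerate}[(a)]
\item For every $h$, $c_*(h)\le\lambda$. This remains true if one considers only exact gradients in any one fixed dimension. In particular \eqref{eq:twosided} holds, and $c_*(h)\to\lambda$ as $h\to0$.
\item $c_*(h)>0$ if and only if $h<2\kappa/K^2$. Moreover, let $\eta>2\kappa/K^2$. In all sufficiently large dimensions there are linear $K$-Lipschitz stochastic gradients for $U(x)=\kappa|x|^2/2$ such that SGLD with constant step $\eta$ has no invariant probability measure.
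\end{enumerate}
\end{theorem}

The examples for (b), and the example for (a) when $d=1$, satisfy the hypotheses of Lemma~\ref{lem:ass}. So neither the threshold nor the limiting dimension-free rate can be improved under those stronger hypotheses.

\begin{remark}[Comparison with \cite{LLW}]
In \cite[(3.15)]{LLW} the coefficient of $f''$ is printed as $\sqrt{2/\beta}$, whereas It\^o's formula gives $4/\beta$. As printed, the resulting rate is $e^{-O(\sqrt\beta)}$, which Theorem~\ref{thm:opt}(a) and \eqref{eq:kramers} exclude for large $\beta$. With the coefficient $4/\beta$, the exponent in \cite[Theorem 2.1]{LLW} becomes at least $\beta K\tilde R^2$, where $\tilde R\ge4R_0(K+\kappa)/\kappa$ is the radius used there. This is at least $32(1+K/\kappa)\beta\Delta$, and it enters their rate, prefactor and step size exponentially. In Theorem~\ref{thm:main}(b) the exponent is $\beta\Delta$, and it enters only the rate exponentially.
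\end{remark}

\begin{corollary}[Wasserstein ergodicity of SGLD]\label{cor:erg}
Under Assumption~\ref{ass}, SGLD with a constant step $\eta<2\kappa/K^2$ has a unique invariant probability measure $\tilde\pi$. It belongs to $\cP_1$, and with the constants of Theorem~\ref{thm:main} for $h=\eta$,
\[
W_1(\mu_n,\tilde\pi)\le c_0e^{-cn\eta}W_1(\mu_0,\tilde\pi),\qquad \mu_0\in\cP_1 .
\]
\end{corollary}

\begin{proof}
By Assumption~\ref{ass}(b), the transition kernel $P$ maps the complete space $(\cP_1,W_1)$ into itself. By \eqref{eq:W1}, some power of $P$ is a strict contraction. Hence $P$ has a unique fixed point $\tilde\pi\in\cP_1$, and the estimate is \eqref{eq:W1} with $\nu_0=\tilde\pi$. In particular $P^n(x,\cdot)\to\tilde\pi$ weakly for every $x$. By dominated convergence, every invariant probability measure equals $\tilde\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

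The change of variables $x\mapsto\sqrt\beta\,x/2$ replaces $\beta$ by $4$ and $R$ by $\sqrt\beta R/2$. It leaves $K$, $\kappa$, the steps, $\lambda$, $\beta\Delta$, $\beta\Delta_h$ and $R\sqrt{\beta K}$ unchanged. \emph{In all proofs we therefore take $\beta=4$.} Derivatives of concave functions are right derivatives. We shall use the elementary bounds
\begin{equation}\label{eq:elem}
K_h\le K+\kappa\le2K,\qquad hK_h\le4,\qquad h\kappa_h\le\frac{\kappa^2}{2K^2}\le\frac12 .
\end{equation}

\subsection{Reflection coupling for SGLD}\label{sec:coupling}

Consider one step of size $\eta\le h$ from $(x,y)$, and let $r=|x-y|$. Draw one batch $\xi$ and set
\[
\hat x=x-\eta\nabla U^\xi(x),\qquad \hat y=y-\eta\nabla U^\xi(y),\qquad \hat r=|\hat x-\hat y| .
\]
From $\hat x$ run an independent Brownian motion with covariance $(t/2)I_d$, for $0\le t\le\eta$. From $\hat y$ run its mirror image in the hyperplane bisecting $\hat x$ and $\hat y$, and let the two paths coincide once they meet. If $\hat r=0$ they coincide from the start. Given $\xi$, both paths are Brownian motions by the reflection principle. Their endpoints $(X',Y')$ thus couple the two SGLD transitions.

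Given $\xi$, the distance $r'=|X'-Y'|$ is the value at time $\eta$ of $\hat r+\sqrt2B_t$ absorbed at $0$, where $B$ is a standard scalar Brownian motion. On functions vanishing at $0$, the semigroup of this absorbed process is
\[
Q_tf(v)=\int_0^\infty q_t(v,s)f(s)\,ds,\qquad q_t(v,s)=p_t(s-v)-p_t(s+v),\qquad
p_t(s)=\frac{e^{-s^2/4t}}{\sqrt{4\pi t}} .
\]

\begin{lemma}\label{lem:jensen}
$Q_t$ fixes the identity function. For $f\in\cC$ one has $Q_tf\in\cC$, $Q_tf\le f$, and
\begin{equation}\label{eq:jensen}
\E f(r')\le Q_\eta f(\E\hat r).
\end{equation}
\end{lemma}

\begin{proof}
The absorbed process is a martingale. This gives the first claim and, by Jensen's inequality, $Q_tf\le f$. Let $\tilde f$ be the odd extension of $f$. Then $Q_tf=p_t*\tilde f$, which is Lipschitz and nondecreasing and vanishes at $0$. The distribution $\tilde f''$ is a finite odd measure, so it has no atom at $0$. Hence $(Q_tf)''(v)=\int_{(0,\infty)}q_t(v,s)f''(ds)\le0$ for $v\ge0$. Finally $\E f(r')=\E\,Q_\eta f(\hat r)$, and \eqref{eq:jensen} is Jensen's inequality.
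\end{proof}

Put
\[
g_h(r):=g(r)+\delta r=(K+\kappa)(r\wedge R)-\kappa_hr .
\]
Expanding the square and using unbiasedness and Assumption~\ref{ass}, we get
\begin{equation}\label{eq:moment}
(\E\hat r)^2\le\E\hat r^2\le r^2+2\eta r g_h(r),\qquad\text{and hence}\qquad \E\hat r\le r+\eta g_h(r).
\end{equation}
No other information about the stochastic gradient is used below.

\subsection{Geometric ergodicity and uniform estimates for SGLD}

We now prove the theorem from three scalar results, Propositions~\ref{prop:large} and~\ref{prop:small} and Lemma~\ref{lem:eigen}, which are stated in Section~\ref{sec:aux}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to one step.} Suppose that $f\in\cC$ is strictly increasing, that $0<c<\kappa_h$, and that
\begin{equation}\label{eq:onestep}
\E f(r')\le e^{-c\eta}f(r)\qquad\text{for all }x,y\text{ and }\eta\le h .
\end{equation}
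This is trivial when $r=0$. Iterate the coupling from any coupling of $\mu_0$ and $\nu_0$, and let $D_k$ be the distance after $k$ steps. Then $\E f(D_k)\le e^{-cT_k}\E f(D_0)$, which gives \eqref{eq:Wf}.

To obtain \eqref{eq:W1}, put $m_k=\E D_k$ and $A=(K+\kappa)Rf'(0)/f(R)$. Concavity gives $r\wedge R\le Rf(r)/f(R)$ and $f(r)\le f'(0)r$. Since $\E r'=\E\hat r$, \eqref{eq:moment} yields
\[
m_{k+1}\le(1-\eta_k\kappa_h)m_k+\eta_k(K+\kappa)\E(D_k\wedge R)
\le(1-\eta_k\kappa_h)m_k+\eta_kAe^{-cT_k}m_0 .
\]
The number $C=A/(\kappa_h-c)\ge1$ satisfies $(1-\eta\kappa_h)C+\eta A=(1-c\eta)C\le e^{-c\eta}C$. By induction, $m_k\le Ce^{-cT_k}m_0$. Thus \eqref{eq:W1} holds for any
\begin{equation}\label{eq:c0}
c_0\ge\frac{2K}{\kappa_h-c}\cdot\frac{Rf'(0)}{f(R)} .
\end{equation}

\emph{Step 2: proof of (a).} The positive zero of $g_h$ is $r_h=(K+\kappa)R/\kappa_h$. Define
\begin{equation}\label{eq:phi}
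\varphi(r)=\Big(2\int_0^rg_h^+(s)\,ds\Big)^{1/2}.
\end{equation}
This function is $C^1$. It equals $\sqrt{K_h}\,r$ on $[0,R]$, its graph is an arc of an ellipse on $[R,r_h]$, and after that it is constant, equal to $z:=\sqrt{K_hRr_h}=\sqrt{2\beta\Delta_h}$. Hence $\varphi\in\cC$ and $\varphi\varphi'=g_h^+$.

Let $R_1=r_h+\kappa_h^{-1/2}$, so that $R_1^2\ge h$ by \eqref{eq:elem}. For $r>R_1$,
\[
-g_h(r)/r=\kappa_h(1-r_h/r)\ge\sqrt{\kappa_h}/R_1\ge R_1^{-2}.
\]
Together with \eqref{eq:moment}, this shows that $v=\E\hat r$ satisfies condition \eqref{eq:hyp} of Proposition~\ref{prop:large}. By \eqref{eq:elem} we may take $\Lambda=19$ there. Since $z^2=K_h\kappa_hr_h^2/(K+\kappa)\ge\kappa_hr_h^2/2$, the Cauchy--Schwarz inequality gives
\[
\kappa_hR_1^2\le(1+\sqrt2z)^2\le5(1+\beta\Delta_h),\qquad(1+z)^2\le3(1+\beta\Delta_h).
\]
As $7\cdot19\cdot15<2000$, the proposition and \eqref{eq:jensen} give \eqref{eq:onestep} with the rate in (a).

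For the prefactor, recall from \eqref{eq:f} that $f(r)=F(\psi(r))+ar$. Here $\psi$ is linear on $[0,R]$ and $\psi(R)\le\sqrt{2K}R+1$. By \eqref{eq:F},
\[
\frac{Rf'(0)}{f(R)}=\frac{\psi(R)+aR}{F(\psi(R))+aR}\le1+\psi(R)\le2\big(1+R\sqrt{\beta K}\big).
\]
Since $c\le\kappa_h/2000$, the stated $c_0$ satisfies \eqref{eq:c0}.

\emph{Step 3: proof of (b).} Let $r_0=(K+\kappa)R/\kappa$ be the positive zero of $g$, and put
\[
\theta=K\sqrt{h/\kappa},\qquad N=1+\sqrt\kappa\,r_0,\qquad r_1=N/\sqrt\kappa,\qquad\sigma=8\theta\sqrt\kappa .
\]
Then $\delta=\theta^2\kappa/2$. From $\beta\Delta=KRr_0/2\ge\kappa r_0^2/4$ we get $N^2\le5(1+\beta\Delta)$. Therefore $\theta\le1/72$ and $\theta N\le\sqrt5\,\varepsilon\le1/32$. With the eigenfunction $f_*$ of Lemma~\ref{lem:eigen}, define
\[
f(r)=\int_0^rf_*'(s)\,e^{-\sigma(s\wedge r_1)}\,ds .
\]
The exponential weight has the form used in \cite{EM,LLW}, but here it is only a small correction. We have $f\in\cC$, $f\le f_*$ and $0\le-f''\le Mf'$, where
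$M=KR+\sqrt\kappa+\sigma\le\frac{10}9\sqrt\kappa N$.

We apply Proposition~\ref{prop:small} with $u=g_h$. We may take $L=K_h\le1.01K$ and $\Theta=K_hR\le\sqrt\kappa N$, and $r+hg_h(r)\ge r/2$ by \eqref{eq:elem}. Moreover
\[
L\big(h\Theta+10hM+6\sqrt h\big)\le1.01\,\theta\sqrt\kappa\,(13\theta N+6)\le7\theta\sqrt\kappa=:\gamma .
\]
It remains to check the differential inequality. For $r\le r_1$ we have $\gamma+\delta r\le\theta\sqrt\kappa(7+\theta N/2)\le\sigma$. So for $r<r_1$,
\[
f''+(g_h+\gamma)f'\le e^{-\sigma r}(f_*''+gf_*')\le-\lambda e^{-\sigma r_1}f .
\]
For $r>r_1$ we have $-g(r)=\sqrt\kappa+\kappa(r-r_1)$, so $\gamma+\delta r\le\sigma+\delta(r-r_1)\le-8\theta g(r)$. Since $f_*''\le0$,
\[
f''+(g_h+\gamma)f'\le e^{-\sigma r_1}\big(f_*''+(1-8\theta)gf_*'\big)\le-(1-8\theta)\lambda e^{-\sigma r_1}f .
\]
Now $\sigma r_1=8\theta N$, and $(1-8\theta)e^{-8\theta N}\ge1-16\theta N\ge1-36\varepsilon$. Proposition~\ref{prop:small}, \eqref{eq:jensen} and \eqref{eq:moment} therefore give \eqref{eq:onestep} with $c=(1-36\varepsilon)\lambda$.

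Finally, $\kappa_h\ge(1-36\varepsilon)\kappa$, so $\kappa_h-c\ge(\kappa-\lambda)/2$. Since $\sigma r_1\le1/4$, Lemma~\ref{lem:eigen} gives $Rf'(0)/f(R)\le2e^{1/4}(1+\sqrt KR)$. As $8e^{1/4}<11$, the stated $c_0$ satisfies \eqref{eq:c0}.
\end{proof}

\subsection{Propositions and lemmas used in the proof of Theorem~\ref{thm:main}}\label{sec:aux}

Let $F(u)=\int_0^ue^{-s^2/2}ds$ for $u\in\R$. For a standard normal variable $\zeta$,
\begin{equation}\label{eq:F}
\E F(u+w\zeta)=F\Big(\frac u{\sqrt{1+w^2}}\Big)\quad(u,w\in\R),\qquad F(u)\ge\frac u{1+u}\quad(u\ge0).
\end{equation}
The identity is the convolution rule for Gaussian laws. The inequality holds because $e^{-s^2/2}\ge(1+s)^{-2}$ on $[0,2]$ and $F(2)>1$.

The first proposition deals with large steps.

\begin{proposition}\label{prop:large}
Let $\varphi\in\cC$, $R_1\ge\sqrt h$, $z\ge\varphi(R_1)$ and $\Lambda\ge1+2(1+\sqrt h\,\varphi'(0))^2$. Define
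\begin{equation}\label{eq:f}
\alpha=\frac1{(1+z)R_1},\quad a=\frac{\alpha e^{-z^2/2}}{2e\Lambda},\quad\psi(r)=\varphi(r)+\alpha r,\quad f(r)=F(\psi(r))+ar .
\end{equation}
Then $f\in\cC$. Suppose that $0<\eta\le h$, $r>0$ and $v\ge0$ satisfy
\begin{equation}\label{eq:hyp}
v^2\le r^2+2\eta r\varphi(r)\varphi'(r)\quad\text{if }r\le R_1,\qquad
v\le(1-\eta R_1^{-2})r\quad\text{if }r>R_1 .
\end{equation}
Then
\[
Q_\eta f(v)\le(1-c\eta)f(r),\qquad c=\frac{e^{-z^2/2}}{7\Lambda(1+z)^2R_1^2}.
\]
\end{proposition}

\begin{proof}
Since $F$ is increasing and concave on $[0,\infty)$, we have $f\in\cC$. Also $f\le(1+a/\alpha)\psi$ and
\[
\frac{a\alpha}{1+a/\alpha}\ge\frac{\alpha^2e^{-z^2/2}}{2e\Lambda+1}\ge c .
\]
So it suffices to prove
\begin{equation}\label{eq:goal}
Q_\eta f(v)\le f(r)-\eta a\alpha\psi(r).
\end{equation}
If $r>R_1$, then $Q_\eta f(v)\le f(v)\le f(r)-\eta arR_1^{-2}$. By concavity, $\alpha\psi(r)\le\alpha r\psi(R_1)/R_1\le rR_1^{-2}$. This proves \eqref{eq:goal} in that case.

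Let $r\le R_1$, and write $\psi,\psi'$ for the values at $r$. The tangent $\ell(s)=\psi+\psi'\cdot(s-r)$ lies above the function $\psi(\cdot)$ on $[0,\infty)$. In particular $\ell(0)\ge0$. Consider the process $v+\sqrt2B_t$ without absorption. By the strong Markov property and \eqref{eq:F}, the paths that hit $0$ before time $\eta$ contribute a nonnegative amount to $\E F(\ell(v+\sqrt2B_\eta))$. With $w=2\eta\psi'^2$, it follows that
\begin{equation}\label{eq:tangent}
Q_\eta(F\circ\psi)(v)\le\E F\big(\ell(v+\sqrt2B_\eta)\big)=F\Big(\frac{\ell(v)}{\sqrt{1+w}}\Big).
\end{equation}

Let $v_0=(r^2+2\eta r\psi\psi')^{1/2}$ and $\vartheta=r\psi'/\psi\in(0,1]$. Then
\[
\frac{\ell(v_0)}\psi=1-\vartheta+\sqrt{\vartheta^2+\vartheta w}
=1+\frac w{1+\sqrt{1+w/\vartheta}}\le\sqrt{1+w}.
\]
Since $\sqrt h\,\alpha\le1$, we have $1+2h\psi'(0)^2\le\Lambda$. Hence $1+w\le\Lambda$ and $v_0\le\sqrt\Lambda\,r$. Also $\psi\psi'-\varphi\varphi'\ge\alpha\psi$, so \eqref{eq:hyp} gives
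\[
v_0-v\ge\frac{v_0^2-v^2}{2v_0}\ge\frac{\eta\alpha\psi}{\sqrt\Lambda}.
\]
Combining these bounds,
\[
0\le\frac{\ell(v)}{\sqrt{1+w}}\le\psi-\frac{\eta\alpha\psi\psi'}\Lambda .
\]
From $\psi\le z+1/(1+z)$ we get $F'(\psi)\ge e^{-1-z^2/2}$. By \eqref{eq:tangent} and the concavity of $F$ on $[0,\infty)$,
\[
Q_\eta(F\circ\psi)(v)\le F(\psi)-2\eta a\psi\psi' .
\]
The linear part of $f$ contributes $av\le av_0\le ar+\eta a\psi\psi'$. Adding the two bounds and using $\psi'\ge\alpha$ proves \eqref{eq:goal}.
\end{proof}

The second proposition converts a differential inequality into a one-step inequality with the same rate, at the price of a small additional drift $\gamma$.

\begin{proposition}\label{prop:small}
Let $u:[0,\infty)\to\R$ be concave and $L$-Lipschitz, with $u(0)=0$, $u\le\Theta$, and $r+hu(r)>0$ for $r>0$. Let $f\in\cC$ have a positive Lipschitz derivative. Suppose that almost everywhere
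\[
-f''\le Mf',\qquad f''+(u+\gamma)f'\le-cf,\qquad\text{where }\gamma\ge L\big(h\Theta+10hM+6\sqrt h\big).
\]
Then $Q_\eta f(r+\eta u(r))\le e^{-c\eta}f(r)$ for all $r>0$ and $0<\eta\le h$.
\end{proposition}

\begin{proof}
For $0<t\le\eta$ let $v=r+tu(r)>0$ and $H(t)=Q_tf(v)$, so that $H(0+)=f(r)$. We show that $H'+cH\le0$. Put
\[
J(w)=\int_0^\infty p_t(s-w)f'(s)\,ds,\qquad Z=J(v)-J(-v)>0,\qquad\rho(s)=q_t(v,s)f'(s)/Z .
\]
Then $\rho$ is a probability density on $(0,\infty)$. Differentiating $H=(p_t*\tilde f)(v)$ gives
\[
H'=\int_0^\infty q_t(v,s)f''(s)\,ds+u(r)\big(J(v)+J(-v)\big).
\]
Hence
\begin{equation}\label{eq:H}
\frac{H'+cH}Z\le-\gamma+\big(u(r)-u(v)\big)+L\int_0^\infty|s-v|\rho(s)\,ds+\frac{2u(r)J(-v)}Z=:-\gamma+I_1+I_2+I_3 .
\end{equation}

\emph{The term $I_1$.} If $u(r)\ge0$, then $I_1\le Lh\Theta$. If $u(r)<0$, then $0<v<r$, and concavity gives $u(v)\ge(v/r)u(r)\ge u(r)$. In both cases $I_1\le Lh\Theta$.

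\emph{The term $I_2$.} Let $m=-f''/f'\in[0,M]$. Since $q_t(v,s)=p_t(s-v)(1-e^{-sv/t})$,
\[
(\log\rho)'(s)=-\frac{s-v}{2t}+\omega(s)-m(s),\qquad0<\omega(s)=\frac{v/t}{e^{sv/t}-1}\le\frac1s .
\]
Let $S^2=\int(s-v)^2\rho\,ds$. The function $(s-v)\rho(s)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
\[
\frac{S^2}{2t}=1+\int(s-v)(\omega-m)\rho\,ds\le2+MS .
\]
Therefore $S\le2tM+2\sqrt t$, and $I_2\le L(2tM+2\sqrt t)$.

\emph{The term $I_3$.} We may assume $u(r)>0$, in which case $u(r)\le Lr\le Lv$. Let $\rho_0$ be the probability density on $(0,\infty)$ proportional to $e^{-s^2/4t}f'(s)$, and let $\bar s$ be its mean. Then
\[
\frac{J(v)}{J(-v)}=\frac{\int e^{sv/2t}\rho_0\,ds}{\int e^{-sv/2t}\rho_0\,ds}\ge1+\frac{v\bar s}{2t},
\]
so $I_3\le4Lt/\bar s$. The density $\rho_0$ is decreasing, which implies $2\bar s\rho_0(0)\ge1$. On the other hand, $\rho_0(0)=-\int\rho_0'\,ds\le\bar s/(2t)+M$. Thus $1\le\bar s^2/t+2M\bar s$, and so $1/\bar s\le2M+t^{-1/2}$. We conclude that $I_3\le L(8tM+4\sqrt t)$.

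The three bounds add up to at most $\gamma$, so the right side of \eqref{eq:H} is nonpositive.
\end{proof}

The last ingredient describes the first eigenfunction of the double well in the variable $r=2x$. It is proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:eigen}
One has $0<\lambda<\kappa$, and \eqref{eq:kramers} holds. For $\beta=4$ there is $f_*\in C^2([0,\infty))$ with $f_*(0)=0$, $f_*'(0)=1$, $f_*'>0$ and
\[
f_*''+gf_*'=-\lambda f_*,\qquad0\le-f_*''\le(KR+\sqrt\kappa)f_*',\qquad f_*(R)\ge\frac R{2(1+\sqrt KR)} .
\]
\end{lemma}

\section{General drift case}\label{sec:general}

Section~\ref{sec:proof} never uses that the drift is a gradient. Theorem~\ref{thm:main} therefore applies unchanged to
\begin{equation}\label{eq:general}
X_{k+1}=X_k+\eta_kb^{\xi_k}(X_k)+\sqrt{2\eta_k/\beta}\;\zeta_k,\qquad b:=\E_\xi b^\xi .
\end{equation}
We now go further in two directions. We cover the condition of \cite[Assumption 4.1]{LLW} with its own optimal exponent, and we drop the continuity of $b^\xi$.

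\begin{assumption}\label{ass:general}
The map $(x,\xi)\mapsto b^\xi(x)$ is measurable and $\E_\xi|b^\xi(0)|<\infty$. There are $0<\kappa\le K$, $R>0$ and $\Sigma\ge0$ such that, for all $x,y$ and with $r=|x-y|$,
\begin{equation}\label{eq:rough}
\E_\xi|b^\xi(x)-b^\xi(y)|^2\le K^2r^2+\Sigma^2 .
\end{equation}
In addition, one of the following holds.
\begin{enumerate}[(i)]
\item $(x-y)\cdot(b(x)-b(y))\le rg(r)$ for all $x,y$, with $g$ as in \eqref{eq:g}.
\item $b$ is $K$-Lipschitz, and $(x-y)\cdot(b(x)-b(y))\le-\kappa r^2$ whenever $r>R$.
\end{enumerate}
\end{assumption}

For example, \eqref{eq:rough} holds if $b$ is $K$-Lipschitz and $\E_\xi|b^\xi(x)-b(x)|^2\le\Sigma^2/4$ for all $x$, however irregular the individual $b^\xi$ are. Discontinuous stochastic gradients occur in applications; see \cite{DSZ} for non-asymptotic error bounds in such a setting. When $\Sigma>0$ the transition kernel can be discontinuous in $x$, so \eqref{eq:W1} can fail. We therefore use the distance
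\[
\mathcal D=W_1\quad\text{if }\Sigma=0,\qquad\mathcal D=W_1+\mathrm{TV}\quad\text{if }\Sigma>0 .
\]
Define $\bar\Delta_h$ and $\bar R$ in the two cases by
\[
\text{(i)}\ \ \bar\Delta_h=\Delta_h,\quad\bar R=\frac{2(K+\kappa)R}{\kappa_h};\qquad
\text{(ii)}\ \ \bar\Delta_h=\frac{(K-\kappa)^2R^2}{16K}\cdot\frac{K+\delta}{K-\delta},\quad\bar R=R .
\]

\begin{theorem}[Contraction with general drift]\label{thm:general}
Suppose that Assumption~\ref{ass:general} holds and that $\eta_k\le h<2\kappa/K^2$. Put
\[
R_1=\bar R+\frac{3(2\beta^{-1/2}+\Sigma\sqrt h)}{\sqrt{\kappa_h}},\qquad
z=\sqrt{2\beta\bar\Delta_h}+2\Sigma\sqrt{\beta h\Big(1+2\log\frac{R_1}{h\Sigma}\Big)},
\]
where the last term is $0$ if $\Sigma=0$. There is $C<\infty$, depending only on $K,\kappa,R,\Sigma,\beta,h$, such that the laws of \eqref{eq:general} started from $\mu_0,\nu_0\in\cP_1$ satisfy
\[
\mathcal D(\mu_k,\nu_k)\le Ce^{-cT_k}\mathcal D(\mu_0,\nu_0),\qquad c=\frac{e^{-z^2/2}}{65\,\beta(1+z)^2R_1^2}.
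\]
For a constant step the chain has a unique invariant probability measure, to which $\mu_k$ converges in $\mathcal D$ at rate $c$.
\end{theorem}

\begin{proof}
Rescale to $\beta=4$; the constant $\Sigma$ scales like a length. In case (ii), let $0<r\le R$ and compare $x$ with $y+R(x-y)/r$. This shows that $(x-y)\cdot(b(x)-b(y))\le rg(r)$ for all $r$, if we redefine
\[
g(r)=\min\{Kr,\ (K-\kappa)R-Kr\}\quad(r\le R),\qquad g(r)=-\kappa r\quad(r>R).
\]
In both cases let $g_h(r)=g(r)+\delta r$. The graph of $g_h^+$ is a triangle, possibly degenerate, with initial slope at most $K_h$ and area $\beta\bar\Delta_h$. Moreover $g_h(r)\le-\kappa_hr/2$ for $r\ge\bar R$. As for \eqref{eq:phi}, the function $\varphi_0(r)=(2\int_0^rg_h^+)^{1/2}$ belongs to $\cC$ and $\varphi_0'(0)\le\sqrt{K_h}$. The coupling of Section~\ref{sec:coupling} satisfies
\begin{equation}\label{eq:moment2}
\E\hat r^2\le r^2+2\eta rg_h(r)+\eta^2\Sigma^2 .
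\end{equation}

We apply Proposition~\ref{prop:large} to the shifted distance $\varrho=r+s_0$, where $s_0=h\Sigma$. If $\Sigma=0$, take $\varphi=\varphi_0$. Otherwise let $\varphi$ be linear on $[0,s_0]$ with slope $\sqrt{K_h}+\sqrt{3/(2h)}$, and for $\varrho\ge s_0$ set
\[
\varphi(\varrho)=\sqrt{K_h}\,s_0+\varphi_0(\varrho-s_0)+\chi(\varrho),\qquad
\chi(\varrho)=\Sigma\sqrt{\tfrac32h\big(1+2\log(\varrho/s_0)\big)} .
\]
The function $\chi$ is increasing and concave, and $\chi'(s_0)=\chi(s_0)/s_0=\sqrt{3/(2h)}$. So $\varphi\in\cC$. By \eqref{eq:elem}, $\varphi(R_1)\le z$, $R_1^2\ge9/\kappa_h\ge h$, and $\Lambda=37$ is allowed. Discarding nonnegative cross terms gives
\[
\varphi(\varrho)\varphi'(\varrho)\ge g_h^+(r)+\frac{3h\Sigma^2}{2\varrho}.
\]

We check \eqref{eq:hyp} for $r>0$, with $\varrho$ in place of $r$ and $v=\E\hat r+s_0$. Let $\tau=(r^2+2\eta rg_h^+(r)+\eta^2\Sigma^2)^{1/2}$, so that $\E\hat r\le\tau$ and $\tau+r\ge\max(2r,\eta\Sigma)$. Then
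\[
(\tau+s_0)^2-\varrho^2=(\tau^2-r^2)\Big(1+\frac{2s_0}{\tau+r}\Big)
\le2\eta\varrho\,g_h^+(r)+3\eta h\Sigma^2\le2\eta\varrho\,\varphi(\varrho)\varphi'(\varrho).
\]
This is the first condition. For the second, note that $s_0\le\Sigma\sqrt{h/\kappa_h}$. If $\varrho>R_1$, then $r\ge\bar R$, $r\ge s_0$ and $h\Sigma^2\le\kappa_hr^2/4$. By \eqref{eq:moment2},
\[
\E\hat r-r\le\eta g_h(r)+\frac{\eta h\Sigma^2}{2r}\le-\frac{\eta\kappa_hr}4\le-\frac{\eta\kappa_h\varrho}8\le-\frac{\eta\varrho}{R_1^2}.
\]

Let $f$ be given by \eqref{eq:f}, and let $\bar f(r)=f(r+s_0)\mathbf 1_{\{r>0\}}$. A Brownian path that stays positive still does so when shifted up by $s_0$. Hence $Q_\eta\bar f(v)\le Q_\eta f(v+s_0)$ for all $v\ge0$. Since $Q_\eta f$ is concave and $7\cdot37<4\cdot65$, Proposition~\ref{prop:large} gives, for $r>0$,
\[
\E\bar f(r')\le Q_\eta f(\E\hat r+s_0)\le(1-c\eta)\bar f(r).
\]
If $r=0$ then $r'=0$. So $W_{\bar f}$ contracts at rate $c$.

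Finally, $ar\le\bar f(r)-f(s_0)\mathbf 1_{\{r>0\}}\le f'(0)r$. Because $W_1(\mu,\nu)$ depends only on $\mu-\nu$, some $W_1$-optimal coupling leaves the common mass of $\mu$ and $\nu$ in place, and it is then optimal for total variation too. Thus $W_{\bar f}$ and $\mathcal D$ are equivalent, with constants independent of $d$. The space $(\cP_1,\mathcal D)$ is complete, and the last assertion follows as in Corollary~\ref{cor:erg}.
\end{proof}

\begin{remark}
For every $\Sigma$, the limit $\lim_{\beta\to\infty}\lim_{h\to0}\beta^{-1}\log(1/c)$ equals $\Delta$ in case (i) and $(K-\kappa)^2R^2/(16K)$ in case (ii). Both values are optimal already for $\Sigma=0$. In case (i) this follows from Theorem~\ref{thm:opt}(a) and \eqref{eq:kramers}. In case (ii) with $K>\kappa$, use the same example with $(K,\kappa,R)$ replaced by $(K,K,(K-\kappa)R/(2K))$. It satisfies (ii) and has barrier $(K-\kappa)^2R^2/(16K)$.
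\end{remark}

\section{Conclusion}

For a locally nonconvex mean potential and stochastic gradients that are Lipschitz in mean square, a dimension-free $W_1$ contraction of SGLD holds exactly when $h<2\kappa/K^2$. For polynomially small steps, the worst-case rate equals the spectral gap of a one-dimensional double well up to a factor $1-O(\varepsilon)$. This includes the Eyring--Kramers constant. Geometric ergodicity persists for irregular stochastic drifts.

We have not determined the exact low-temperature exponent for a \emph{fixed} $h$. It lies between $\Delta$ and $\Delta_h$, and $\Delta_h\le3\Delta$ when $h\le\kappa/K^2$. Nor do we claim that $\lambda$ is optimal in a fixed dimension $d\ge2$ under the Hessian hypothesis of Lemma~\ref{lem:ass}, which is more restrictive than Assumption~\ref{ass}.

\appendix

\section{Missing proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:ass}]
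Part (b) is clear. The mean $\nabla U$ is $K$-Lipschitz, so $\kappa\le K$. For $x\ne y$ let $n=(x-y)/r$. The Lipschitz function $t\mapsto n\cdot\nabla U(y+tn)$ on $[0,r]$ has derivative at least $-K$ almost everywhere. Its derivative is at least $\kappa$ outside an interval of length at most $r\wedge2R_0$. Integration gives \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
Let $\beta=4$, $G(r)=\int_0^rg$ and $r_0=(K+\kappa)R/\kappa\ge2R$. In the variable $r=2x$ the generator is $\partial_r^2+g\partial_r$, with $g$ extended to be odd. The invariant weight $e^{G(|r|)}$ has Gaussian tails, so the spectrum is discrete and $\lambda>0$. By Sturm--Liouville theory, $\lambda$ is simple and its eigenfunction $f=f_*$ has exactly one zero. By symmetry $f$ is odd. We normalize it by $f'(0)=1$, so that $f>0$ on $(0,\infty)$.

We have $(e^Gf')'=-\lambda e^Gf<0$ on $(0,\infty)$. Since $\int_0^\infty f'^2e^G<\infty$, the limit of $e^Gf'$ at infinity must be $0$. Hence
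\begin{equation}\label{eq:flux}
e^{G(r)}f'(r)=\lambda\int_r^\infty fe^G\,ds>0 .
\end{equation}
Integration by parts gives $\int_0^\infty e^G=-\int_0^\infty rge^G<\kappa\int_0^\infty r^2e^G$. So the Rayleigh quotient of the identity function is below $\kappa$, and $\lambda<\kappa$.

Put $p=\lambda f/f'\ge0$ and $m=-f''/f'=g+p$. Then
\[
p'=\lambda+pm,\qquad m'=g'+\lambda+m(m-g)\quad\text{a.e.}
\]
If $m$ exceeded $KR+\sqrt\kappa$ at some point, then from that point on $m'\ge(m-KR)^2-\kappa>0$, and $m$ would blow up at a finite $r$. Thus $m\le KR+\sqrt\kappa$.

On $[0,r_0]$ we have $g\ge0$, so $m\ge0$. Suppose that $f''(r_2)>0$ for some $r_2>r_0$. On $(R,\infty)$ we have $(e^Gf'')'=(\kappa-\lambda)e^Gf'>0$. So $f''\ge C_1e^{-G}$ on $[r_2,\infty)$, and then $f'(r)\ge C_2e^{-G(r)}/r$ for large $r$, with $C_1,C_2>0$. This contradicts $\int f'^2e^G<\infty$. Hence $m\ge0$ everywhere.

On $(0,r_0)$ we have $p'\ge p^2>0$, so $1/p(r)\ge r_0-r$. Since $f'=\exp(-G-\int_0^rp)$,
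\begin{equation}\label{eq:fprime}
(1-r/r_0)e^{-Kr^2/2}\le f'(r)\le e^{-Kr^2/2},\qquad0\le r\le R .
\end{equation}
Together with \eqref{eq:F}, this gives the lower bound on $f(R)$.

After rescaling, the limit $\beta\to\infty$ becomes $R\to\infty$ with $K,\kappa$ fixed. By \eqref{eq:fprime} and concavity,
\[
f(R)\to\sqrt{\pi/(2K)},\qquad f(R)\le f(r)\le f(R)+re^{-KR^2/2}\quad(r\ge R).
\]
For $r\ge R$ we have $G(r)=\beta\Delta-\kappa(r-r_0)^2/2$. On $[0,R]$ we have $G\le KR^2/2\le\beta\Delta/2$. So \eqref{eq:flux} at $r=0$ yields
\[
\lambda^{-1}=\int_0^\infty fe^G\,dr=(1+o(1))\sqrt{\frac\pi{2K}}\sqrt{\frac{2\pi}\kappa}\,e^{\beta\Delta},
\]
which is \eqref{eq:kramers}.
\end{proof}

\section{Construction of the extremal examples}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
Let $\beta=4$ and $U^\xi=U=V(x_1)+\frac\kappa2\sum_{i\ge2}x_i^2$. Its gradient is $K$-Lipschitz. With $s=|x_1-y_1|\le r$,
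\[
-(x-y)\cdot(\nabla U(x)-\nabla U(y))\le(K+\kappa)s(s\wedge R)-\kappa r^2\le rg(r).
\]
So Assumption~\ref{ass} holds.

Let $c$ be admissible with constant $c_0$. Fix $t>0$ and use $n$ steps of size $t/n$. As $n\to\infty$, the Euler scheme with Lipschitz drift converges in $L^2$ to the diffusion $Y_t$. So \eqref{eq:W1} holds for the diffusion at time $t$. The function $\Psi(x)=\tilde f_*(2x_1)$, where $\tilde f_*$ is the odd extension of $f_*$, is a $2$-Lipschitz $C^2$ eigenfunction of its generator. By It\^o's formula, $\E_x\Psi(Y_t)=e^{-\lambda t}\Psi(x)$. Starting from the first basis vector $e_1$ and from $0$, we obtain
\[
e^{-\lambda t}f_*(2)\le2c_0e^{-ct}\qquad\text{for all }t>0 .
\]
Hence $c\le\lambda$. The remaining assertions follow from Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
For $h<2\kappa/K^2$, Theorem~\ref{thm:main}(a) gives $c_*(h)>0$. For the converse, let $O$ be a Haar-distributed orthogonal matrix. Let $s_1,\dots,s_d$ be independent signs with mean $\kappa/K$, independent of $O$. Put
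\[
H=K\,O\,\mathrm{diag}(s_1,\dots,s_d)\,O^T,\qquad U^\xi(x)=\tfrac12\,x\cdot Hx .
\]
Then $H^2=K^2I_d$ and $\E H=\kappa I_d$, so the hypotheses of Lemma~\ref{lem:ass} hold for every $R_0$.

For a unit vector $v$, the law of $A:=|(I_d-\eta H)v|$ does not depend on $v$, and
\[
A^2=1-2\eta\,v\cdot Hv+\eta^2K^2,\qquad|1-\eta K|\le A\le1+\eta K .
\]
Here $v\cdot Hv=K\sum_is_iw_i^2$, with $w$ uniform on the unit sphere. This variable has mean $\kappa$ and variance at most $K^2\E\sum_iw_i^4=3K^2/(d+2)$. Therefore
\begin{equation}\label{eq:A}
A^2\to1-2\eta\kappa+\eta^2K^2\quad\text{in probability as }d\to\infty .
\end{equation}
Let $H_0,H_1,\dots$ be independent copies of $H$, and let $M_n=(I_d-\eta H_{n-1})\cdots(I_d-\eta H_0)$. By rotation invariance, the sequence $|M_ne_1|$ is distributed as the sequence of partial products of independent copies of $A$.

Suppose that $h\ge2\kappa/K^2$ and that $c>0$ is admissible with constant $c_0$. Use the constant step $\eta=2\kappa/K^2$. With common noise, the chains started from $x$ and from $0$ satisfy $X_n^x=M_nx+X_n^0$. Testing \eqref{eq:W1} against the $1$-Lipschitz function $|\cdot|$ gives, for $t>0$,
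\[
c_0e^{-cn\eta}\,t\ge\E|X_n^{te_1}|-\E|X_n^0|\ge t(\E A)^n-2\E|X_n^0| .
\]
Divide by $t$, let $t\to\infty$, and then let $d\to\infty$. By \eqref{eq:A}, $c_0e^{-cn\eta}\ge1$ for all $n$, which is impossible. So $c_*(h)=0$.

Now let $\eta>2\kappa/K^2$. We may assume $\eta K\ne1$. Indeed, if $\eta K=1$ then $K>2\kappa$, and we can decrease $K$ slightly in the construction while keeping $\eta>2\kappa/K^2$. Then $\log A$ is bounded, and \eqref{eq:A} gives $\E\log A>0$ for all large $d$.

Let $N_n=(I_d-\eta H_{n-1})\cdots(I_d-\eta H_1)$. By the law of large numbers, $|N_ne_1|\to\infty$ almost surely. Condition on everything except $\zeta_0$. Then $X_n$ is a constant plus $\sqrt{2\eta/\beta}\,N_n\zeta_0$. Its component along $N_ne_1$ is Gaussian with standard deviation at least $\sqrt{2\eta/\beta}\,|N_ne_1|$. So for every initial law and every $t>0$,
\[
\mathbb P(|X_n|\le t)\le\E\min\Big\{1,\ \frac{t}{\sqrt{2\eta/\beta}\,|N_ne_1|}\Big\}\longrightarrow0 .
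\]
Hence no invariant probability measure exists.
\end{proof}

\end{document}
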